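# Statistical Learning Theory for Matérn Kernels on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression and Gaussian process regression are often applied to inputs from a Hilbert space, such as curves or embedded distributions, in the hope that only the intrinsic dimension of the data matters. We determine when this hope is justified for Matérn kernels. Consider $s$-Hölder targets, $s\le1$, on sets of Assouad dimension $\rho$, and a kernel of order $\nu>s-\rho/2$. With the best length scale and regularization, the worst-case excess risk from $N$ samples is of order
$$N^{-2/(2+\rho/s+\kappa)},\qquad \kappa=\frac{4\rho(\nu-1)_+}{(\rho+2)(\rho+2\nu)}.$$
Upper and lower bounds match up to constants, except for one logarithm at $\nu=1$. Thus the Laplace kernel is minimax optimal in every ambient dimension, while the popular orders $3/2$ and $5/2$ lose a power of $N$ in infinite dimension, even when tuned by an oracle. The main tool is a white noise feature space that turns random finite-dimensional Sobolev functions into elements of the Matérn space.

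## 1 Introduction

Many learning problems have inputs in a Hilbert space of very large or infinite dimension. Examples are functional data, learned representations and kernel mean embeddings of distributions. Radial kernels are convenient there, since they only need distances. The Matérn family, which contains the Laplace kernel, is a standard choice for both kernel ridge regression (KRR) and Gaussian process (GP) regression.

Polynomial learning rates are possible when the inputs have low intrinsic dimension $\rho$. For $s$-Hölder targets, nearest neighbors achieve the rate $N^{-2s/(2s+\rho)}$ whatever the ambient space (Kulkarni and Posner 1995). On a cube with uniform inputs, clipped KRR achieves it for every sufficiently large Matérn order, because regularization compensates for excess smoothness of the kernel (Steinwart, Hush, and Scovel 2009). To our knowledge, the corresponding question for Hilbert spaces has been open:

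*Do Matérn kernels learn at the rate given by the intrinsic dimension, independently of the ambient dimension? If not, what is their rate?*

The main obstacle is the approximation error. It is usually bounded by convolution with respect to the Lebesgue measure or the volume measure of a manifold. A general subset of a Hilbert space offers neither.

**Related Work.** Matérn GPs are understood on cubes (van der Vaart and van Zanten 2011) and on smooth compact manifolds (Rosa et al. 2023). For irregular subsets of $\mathbb R^D$, the closest results are those of Hamm and Steinwart (2021a,b) and Tang et al. (2024), which focus on Gaussian kernels. Their bounds for such sets contain a power of $\ln N$ that grows with $D$, so they give nothing for $D=\infty$. Lei, Shi, and Yuan (2026) study Gaussian approximation on manifolds, and Odin, Bachoc, and Lagnoux (2024) let $D$ grow when the target depends on a linear subspace. Takhanov (2026) analyzes KRR through covering numbers and Kolmogorov widths of the support.

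For Hilbert space inputs, universality is known (Christmann and Steinwart 2010), as are rates under source conditions, which postulate a bound on the approximation error (Szabó et al. 2016; Bachoc et al. 2023). Our starting point is Fiedler (2026), who replaces the missing Lebesgue measure by a white noise feature space for the Gaussian kernel and builds a classifier in it. We apply this idea to a different kernel and learning problem.

**Contributions.** We first give an oracle inequality (Theorem 4) and a feature space for Matérn kernels built from several white noises (Theorem 5). With the latter we show that Matérn spaces approximate Hölder functions on any $\rho$-dimensional subset of a Hilbert space at the Euclidean rate (Theorem 6). This yields learning rates for KRR and for GP posteriors (Theorem 7). For $\nu<1$ they are minimax optimal, without logarithmic factors. For $\nu>1$ they are slower, and we prove that no choice of hyperparameters improves them (Theorem 9). The longer proofs are in the supplementary material.

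## 2 Preliminaries

**General background.** Let $\mathcal H$ be a separable real Hilbert space with closed balls $B(x,R)$. A set is *$r$-separated* if its distinct points have distance at least $r$. We write $\bar t$ for $t$ clipped to $[-1,1]$, and $H^m(\mathbb R^d)$ for the $L^2$-Sobolev space of order $m$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\nu,s,\rho,A$ introduced below, and never on $\mathcal H$.

A *white noise mapping* is a linear isometry $x\mapsto W_x$ from $\mathcal H$ to a space of centered jointly Gaussian random variables. It satisfies
$$\mathbb E e^{itW_x}=e^{-t^2\|x\|^2/2}.\tag{1}$$
Hence $x\mapsto e^{itW_x}$ is a feature map of a Gaussian kernel (Fiedler 2026).

**Matérn kernels.** Let $T$ have the Gamma distribution with shape $\nu>0$ and scale $1$. The *Matérn kernel* of order $\nu$ and length scale $\gamma$ is $k_\gamma(x,x')=\phi(\|x-x'\|/\gamma)$, where
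$$\phi(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}t^\nu K_\nu(t)=\mathbb E\exp\Big(-\frac{t^2}{4T}\Big).\tag{2}$$
For $\nu=1/2$ this is the Laplace kernel. We denote the reproducing kernel Hilbert space (RKHS) of $k_\gamma$ by $(H_\gamma,\|\cdot\|_\gamma)$, and set $\nu_1=\min\{\nu,1\}$.

The function $\phi$ is decreasing, and it decays faster than any power because $T$ has all moments. Moreover,
$$1-\phi(t)\ge c\min\{1,t^2\}\quad(t>0),\qquad 1-\phi(t)\le Ct^{2\nu_1}\quad(t\le1,\ \nu\ne1).\tag{3}$$
The first bound follows by restricting (2) to $\{T\le1\}$. The second follows from $1-\phi(t)\le\int_0^1\mathbb P[T\le t^2/(4y)]\,dy$ and $\mathbb P[T\le a]\le\min\{1,Ca^\nu\}$. For $\nu=1$ it holds with an extra factor $\ln(e/t)$.

**KRR and GPs.** Let $P$ be a distribution on $\mathcal H\times\mathbb R$ with input marginal $P_X$ and regression function $f_P$. The *excess risk* of $f$ is $\mathcal E_P(f)=\|f-f_P\|_{L^2(P_X)}^2$. Given a data set $\mathcal D\sim P^{\otimes N}$, KRR returns
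$$f_{\mathcal D,\gamma,\lambda}=\arg\min_{h\in H_\gamma}\frac1N\sum_{n=1}^N(y_n-h(x_n))^2+\lambda\|h\|_\gamma^2.$$
This is also the posterior mean for a centered GP prior with covariance $k_\gamma/(N\lambda)$ and a Gaussian likelihood of unit variance. With $\Pi(\cdot\mid\mathcal D)$ the posterior, the *posterior risk* is $\int\mathcal E_P(f)\,d\Pi(f\mid\mathcal D)$. It equals the excess risk of the mean plus the integrated posterior variance. Finally, the *approximation error function* is
$$\mathcal A_\gamma(\lambda)=\inf_{h\in H_\gamma}\mathcal E_P(h)+\lambda\|h\|_\gamma^2.$$

## 3 Setup

Fix $\rho>0$, $s\in(0,1]$ and $A\ge1$. Like Hamm and Steinwart (2021b), we measure intrinsic dimension in the sense of Assouad.

**Assumption 1.** The closed set $X\subseteq\mathcal H$ has diameter at most $A$. For all $x\in X$ and $0<r\le R$, every $r$-separated subset of $X\cap B(x,R)$ has at most $A(R/r)^\rho$ points.

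With suitable constants, this covers compact smooth manifolds, bi-Lipschitz images of cubes, the standard Cantor sets, and subsets and finite unions of these. The span of $X$ may be infinite-dimensional.

**Assumption 2.** $P_X$ is concentrated on a set $X$ satisfying Assumption 1. The conditional variance of the output is at most $1$. On $X$ we have $|f_P|\le1$ and $|f_P(x)-f_P(x')|\le A\|x-x'\|^s$.

Let $\mathcal P$ be the class of all such $P$. No density condition is imposed on $P_X$. In all lower bounds we take $\dim\mathcal H=\infty$ and $A\ge A_0$, where $A_0$ depends only on $\rho$ and $\nu$. The following standard bound is our benchmark.

**Proposition 3.** *Every learning method $\mathcal D\mapsto f_{\mathcal D}$ satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(f_{\mathcal D})\ge cN^{-2s/(2s+\rho)}$.*

## 4 Oracle Inequality

We first reduce the analysis to the approximation error function.

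**Theorem 4.** *For all $P\in\mathcal P$, $\gamma,\lambda>0$ and $\delta\in(0,1]$,*
$$\mathbb E\,\mathcal E_P(\bar f_{\mathcal D,\gamma,\lambda})\le4\mathcal A_\gamma(\lambda)+\frac{C\delta^{-\rho}}N+24\,\frac{1-\phi(\delta/\gamma)}{N\lambda}.$$
*If $N\lambda\ge1$, the same bound holds for the expected posterior risk, and hence also for unclipped KRR.*

The proof is a leave-one-out argument in the tradition of Forster and Warmuth (2002) and Mourtada and Rosasco (2022). The effective dimension is bounded by the usual low-rank approximation, cf. Janz, Akhavan, and Tsybakov (2026). By (3), the last term stops improving at $\nu=1$. In a fixed dimension a Taylor expansion would improve it further, but we will see that in a Hilbert space it is sharp.

## 5 Regression With Matérn Kernels

### 5.1 A Feature Space From Several White Noises

Fix $d\in\mathbb N$. Take independent white noise mappings $W^1,\dots,W^d$ on a probability space $\Omega$, and put
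$$Gx=(W_x^1,\dots,W_x^d)\in\mathbb R^d.$$
Let $U\in\mathbb R^d$ be rotation invariant and independent of $G$, with $|U|^2=1/(2T)$. A change of variables shows that $U$ has the density
$$w(u)=c_{d,\nu}|u|^{-2\nu-d}e^{-1/(2|u|^2)}.$$

**Theorem 5.** *The space $L^2(\Omega\times\mathbb R^d,\mathbb P\otimes w\,du;\mathbb C)$, viewed as a real Hilbert space, is a feature space of $k_\gamma$ with feature map $\Phi(x)=e^{i\langle u,Gx\rangle/\gamma}$.*

*Moreover, let $m=\nu+d/2$. Let $F\in L^2(\Omega;H^m(\mathbb R^d))$ be a real random function whose Fourier transform vanishes on the open unit ball. Then $h(x)=\mathbb E F(Gx)$ belongs to $H_1$, and*
$$\|h\|_{H_1}^2\le C_{d,\nu}\,\mathbb E\|F\|_{H^m}^2.$$

*Proof.* By (1) and (2),
$$\mathbb Ee^{i\langle U,G(x-x')\rangle/\gamma}=\mathbb Ee^{-|U|^2\|x-x'\|^2/(2\gamma^2)}=k_\gamma(x,x').$$
Now let $\gamma=1$. Since $m>d/2$, we can write $F(y)=\int\hat F(u)e^{-i\langle u,y\rangle}du$ with $\hat F$ integrable. For $g=\hat F/w$ we get $h(x)=\langle g,\Phi(x)\rangle$. The map $g\mapsto\langle g,\Phi(\cdot)\rangle$ is a contraction from the feature space to the RKHS (Steinwart and Christmann 2008, Theorem 4.21). Hence $\|h\|_{H_1}^2\le\mathbb E\int|\hat F|^2/w\,du$. It remains to note that $1/w(u)\le C_{d,\nu}|u|^{2m}$ for $|u|\ge1$. ∎

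The function $F$ may depend on $G$. We can therefore project $X$ to $\mathbb R^d$, solve an approximation problem there, and average the solutions.

### 5.2 Learning Rates

From now on, assume $s<\nu+\rho/2$. This is automatic if $\nu\ge s$ or $\rho\ge2$.

**Theorem 6.** *Let $X$ satisfy Assumption 1, and let $f:X\to[-1,1]$ be $s$-Hölder with constant $A$. For all $0<r\le\gamma\le1$ there is $h\in H_\gamma$ with*
$$\sup_X|h-f|\le Cr^s,\qquad\|h\|_\gamma^2\le C\big(\gamma^{-\rho}+\gamma^{2\nu}r^{2s-2\nu-\rho}\big).$$

In the proof, $d$ depends only on $\rho$ and $\nu$. The projection $G$ need not be bi-Lipschitz on $X$, but it rarely brings distant points together, and this suffices after averaging. We extend $f$ from $GX$ by a Whitney-type construction (Stein 1970). Since $w$ vanishes to infinite order at the origin, we must then remove all low frequencies without changing the values on $GX$. This is possible because $GX$ is a thin subset of $\mathbb R^d$.

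Several ingredients have precedents. Averaging kernels over projections goes back to the turning bands of Matheron (1973). Projection estimates for low-dimensional sets of the kind we use appear in Hunt and Kaloshin (1999) and Indyk and Naor (2007). For the Laplace kernel, Meckes (2020) bounded the norm of the constant function on convex sets independently of the ambient dimension.

We consider two regimes, with a tuned (T) and a fixed (F) length scale. In both, set
$$\varepsilon_N=N^{-1/(2+\rho/s+\kappa)},\qquad r_N=\varepsilon_N^{1/s},\qquad\lambda_N=r_N^\rho(r_N/\gamma_N)^{2\nu},$$
where
$$\text{(T)}\quad\kappa=\frac{4\rho(\nu-1)_+}{(\rho+2)(\rho+2\nu)},\quad\gamma_N=r_N\varepsilon_N^{-2/(\rho+2\nu)};\qquad\qquad\text{(F)}\quad\kappa=\frac{2\rho(\nu-1)_+}{s(\rho+2)},\quad\gamma_N=1.$$

**Theorem 7.** *Let $\nu\ne1$. In both regimes, for all $N\ge2$,*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\bar f_{\mathcal D,\gamma_N,\lambda_N})\le C\varepsilon_N^2.$$
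*In regime (T), this also bounds the expected posterior risk. For $\nu=1$, both statements hold with an extra factor $\ln N$.*

*Proof.* Theorems 4 and 6, together with (3), bound the risk for $r,\delta\le\gamma\le1$ by
$$C\Big(r^{2s}+\lambda\gamma^{-\rho}+\lambda\gamma^{2\nu}r^{2s-2\nu-\rho}+\frac{\delta^{-\rho}}N+\frac{(\delta/\gamma)^{2\nu_1}}{N\lambda}\Big).\tag{4}$$
Put $\delta_N=r_N(r_N/\gamma_N)^{2(\nu-1)_+/(\rho+2)}$. Since $s<\nu+\rho/2$, we have $\delta_N\le r_N\le\gamma_N\le1$. The definitions give
$$\delta_N^{-\rho}=N\varepsilon_N^2,\qquad\lambda_N=\delta_N^\rho(\delta_N/\gamma_N)^{2\nu_1},\qquad\lambda_N\le\varepsilon_N^2\gamma_N^\rho,\tag{5}$$
with equality in the last relation in regime (T). So each of the five terms in (4) is at most $\varepsilon_N^2$. In regime (T) we also have $N\lambda_N=(\gamma_N/\delta_N)^\rho\ge1$. For $\nu=1$, the last term of (4) gains the factor $\ln(e\gamma_N/\delta_N)\le C\ln N$. ∎

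For $\nu<1$ we have $\varepsilon_N^2=N^{-2s/(2s+\rho)}$, which matches Proposition 3, and the length scale need not be tuned. We also obtain a result for a prior with no tuning at all.

**Corollary 8.** *For $\nu\ne1$ and the GP prior with covariance $k_1$, the expected posterior risk is at most $CN^{-2\min\{s,\nu\}/(2\nu+\rho)}$ for all $P\in\mathcal P$.*

*Proof.* Use (4) with $\gamma=1$, $\lambda=1/N$, $r=N^{-1/(2\nu+\rho)}$ and $\delta=N^{-1/(2\nu_1+\rho)}$. ∎

This is the exponent found on cubes by van der Vaart and van Zanten (2011) and on manifolds by Rosa et al. (2023).

### 5.3 Optimality

The loss for $\nu>1$ comes from the kernel itself.

**Theorem 9.** *Let $\nu>1$. In each regime there are $P_N\in\mathcal P$ with standard Gaussian noise such that, with probability tending to one over $\mathcal D\sim P_N^{\otimes N}$,*
$$\inf_{\gamma,\lambda}\mathcal E_{P_N}(\bar f_{\mathcal D,\gamma,\lambda})\ge c\,\varepsilon_N^2.$$
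*The infimum is over all $\gamma,\lambda>0$ in regime (T), and over all $\gamma\ge1$, $\lambda>0$ in regime (F).*

The infimum is taken after seeing the data, so the theorem covers cross-validation and marginal likelihood maximization. It also applies to the unclipped risk and the posterior risk, which are at least as large. The input distributions have $o(N)$ atoms, so the examples already exist in $\mathbb R^N$.

Intuitively, a GP with $\nu>1$ is mean-square differentiable, with independent derivatives in orthogonal directions. A low-dimensional set can use a new direction for each pair of nearby points, and KRR then fits the noise in each pair separately. Any regularization strong enough to prevent this also removes part of the signal.

**Example 10.** For Lipschitz targets and $\rho=2$, the minimax rate is $N^{-1/2}$. The exact rates of clipped Matérn KRR are as follows.

| Order | Tuned length scale | Fixed length scale |
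|---|---|---|
| $\nu=1/2$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\nu=3/2$ | $N^{-10/21}$ | $N^{-4/9}$ |
| $\nu=5/2$ | $N^{-14/31}$ | $N^{-4/11}$ |

## 6 Conclusion

We determined the worst-case learning rates of Matérn kernels for Hölder regression on low-dimensional subsets of Hilbert spaces. Among the orders $\nu>s-\rho/2$, the minimax exponent is attained exactly when $\nu\le1$. The upper bounds rest on averaging finite-dimensional Sobolev extensions over white noise projections.

Some questions remain. We have not determined the exact logarithmic factor at $\nu=1$, and we have not treated sets that only satisfy a global covering bound. Our lower bound uses irregular supports, and it would be interesting to know how much regularity of the support makes a given order $\nu>1$ optimal again.

# Supplementary Material

## A Proof of Theorem 4 (Oracle Inequality)

Draw $N+1$ independent examples $(x_n,y_n)$. Let $K$ be their Gram matrix, and put
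$$S=K(K+N\lambda I)^{-1},\qquad\mathbf f=(f_P(x_n))_n,\qquad\xi=y-\mathbf f.$$
Let $f^{(n)}$ be KRR trained without example $n$. By exchangeability, the expected excess risk equals the expected average over $n$ of the squared error of $f^{(n)}$ at $x_n$, with or without clipping.

The leave-one-out identity $y_n-f^{(n)}(x_n)=((I-S)y)_n/(1-S_{nn})$ gives
$$f^{(n)}(x_n)-f_P(x_n)=\frac{e_n}{1-S_{nn}},\qquad e_n=\sum_{j\ne n}S_{nj}\xi_j-((I-S)\mathbf f)_n.$$
The clipped squared error is at most $4e_n^2$ if $S_{nn}\le1/2$, and at most $4$ otherwise. So it is always at most $4e_n^2+8S_{nn}$.

The vector $S\mathbf f$ is the ridge fit to $\mathbf f$, and $0\preceq S\preceq I$. Hence, for every $h\in H_\gamma$,
$$\sum_n\mathbb E[e_n^2\mid(x_j)_j]\le\operatorname{tr}S^2+|(I-S)\mathbf f|^2\le\operatorname{tr}S+\sum_n(h(x_n)-f_P(x_n))^2+N\lambda\|h\|_\gamma^2.$$
The expected clipped excess risk is therefore at most $4\mathcal A_\gamma(\lambda)+12\,\mathbb E\operatorname{tr}S/(N+1)$.

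Let $Z\subseteq X$ be a maximal $\delta$-separated set, so that $|Z|\le C\delta^{-\rho}$. For $x\in X$, the squared distance of $k_\gamma(\cdot,x)$ from the span of $\{k_\gamma(\cdot,z):z\in Z\}$ is at most $2(1-\phi(\delta/\gamma))$. So the eigenvalues of $K$ after the $|Z|$ largest sum to at most $N+1$ times this number. It follows that
$$\operatorname{tr}S\le|Z|+\frac{2(N+1)(1-\phi(\delta/\gamma))}{N\lambda},$$
which proves the first claim.

If $N\lambda\ge1$, then
$$1-S_{nn}=N\lambda[(K+N\lambda I)^{-1}]_{nn}\ge\frac{N\lambda}{1+N\lambda}\ge\frac12.$$
Under the GP model, $y$ has precision matrix $I-S$. The posterior variance of the function value at $x_n$, given the other examples, is thus $1/(1-S_{nn})-1\le2S_{nn}$. The posterior squared error at $x_n$ is at most $4e_n^2+2S_{nn}$, and the same computation applies. ∎

## B Proof of Theorem 6 (Approximation)

Closed balls of $H_\gamma$ are weakly compact, and point evaluations are weakly continuous. By the finite intersection property, it suffices to treat finite $X$.

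We rescale $X$ by $1/\gamma$, so that the kernel becomes $k_1$. The packing condition of Assumption 1 is unchanged, the diameter is at most $A/\gamma$, and $f$ has Hölder constant $L=A\gamma^s$. Fix
$$d=\lceil4\rho+2\nu\rceil+9,\qquad m=\nu+d/2.$$
Distances between points of $\mathbb R^d$ are taken in the maximum norm.

### B.1 Random projections

For $\tau\le1$, fix a maximal $\tau$-separated set $Z_\tau\subseteq X$. The packing condition and a decomposition into dyadic shells give
$$|Z_\tau|\le C(\gamma\tau)^{-\rho},\qquad\sum_{z'\in Z_\tau\setminus\{z\}}(\|z-z'\|/\tau)^{-a}\le C_a\quad(z\in Z_\tau,\ a>\rho).\tag{6}$$
The sets $X_z=X\cap B(z,\tau)$, $z\in Z_\tau$, cover $X$. Define
$$\omega_z=\max_{x\in X_z}\frac{|Gx-Gz|_\infty}\tau,\qquad D_z=\max\{\|x-x'\|:x\in X_z,\ x'\in X,\ |Gx-Gx'|_\infty\le12\tau\}.$$

**Lemma 11.** *Let $z,z'\in Z_\tau$ and $t=\|z-z'\|/\tau$. Then*

1. *$\mathbb E\omega_z^a\le C_a$ for all $a\ge1$;*
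2. *$\mathbb P[\operatorname{dist}(GX_z,GX_{z'})\le\tau\sqrt t]\le Ct^{-d/2}$ if $z\ne z'$;*
3. *$\mathbb ED_z^4\le C\tau^4$.*

*Proof.* We use Dudley's inequality (Vershynin 2018, Theorem 8.1.6). With probability at least $1-2e^{-u^2}$, the oscillation of a centered Gaussian process is at most a universal constant times the sum of its entropy integral and $u$ times its diameter. For each coordinate of $G$ on $X_z$, the diameter is at most $2\tau$, and the entropy integral is at most $\int_0^\tau\sqrt{\ln(A(\tau/v)^\rho)}\,dv\le C\tau$. This gives the first claim.

The event in the second claim implies $|Gz-Gz'|_\infty\le2\tau\sqrt t$ or $\omega_z+\omega_{z'}\ge\sqrt t$. The coordinates of $Gz-Gz'$ are independent $\mathcal N(0,\tau^2t^2)$ variables, so the first alternative has probability at most $(2/\sqrt t)^d$. The second has probability at most $Ct^{-d/2}$ by Markov's inequality.

For the third claim, note that $x\in X_z$ and $x'\in X_{z'}$ satisfy $\|x-x'\|\le\tau(t+2)$. If $t\ge144$ and $|Gx-Gx'|_\infty\le12\tau$, the event in the second claim occurs. Hence
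$$\mathbb ED_z^4\le(146\tau)^4+C\tau^4\sum_{z'\ne z}(\|z-z'\|/\tau)^{4-d/2}\le C\tau^4,$$
by (6) and $d/2-4>\rho$. ∎

### B.2 A random Sobolev extension

Fix a smooth $\theta\ge0$ supported in $(-1,1)^d$ with $\sum_{v\in\mathbb Z^d}\theta(\cdot-v)=1$. For $j\ge0$ put $\theta_{j,v}(y)=\theta(2^jy-v)$. We say that $x\in X$ *activates* $v$ at level $j$ if $|2^jGx-v|_\infty\le3$. For each active $v$, let $x_{j,v}$ be the first point that activates it in a fixed ordering of $X$. If $\tau=2^{-j}$ and $z\in Z_\tau$, then the points of $X_z$ together activate at most
$$n_z=(2\omega_z+7)^d$$
indices. By Lemma 11, every moment of $n_z$ is bounded by a constant.

**Defining the extension.** Let
$$\chi_j=\sum_{v\text{ active}}\theta_{j,v},\qquad E_j=\sum_{v\text{ active}}f(x_{j,v})\theta_{j,v}.$$
Then $|E_j|\le\chi_j\le1$, and $\chi_j=1$ on $GX$. A point $y\in\operatorname{supp}\chi_j$ is within $4\cdot2^{-j}=2\cdot2^{-(j-1)}$ of $GX$. So every $v'$ with $\theta_{j-1,v'}(y)\ne0$ is active at level $j-1$, which means that $\chi_{j-1}=1$ on $\operatorname{supp}\chi_j$.

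Choose $J\ge0$ with $2^{-J}\le r/\gamma<2^{1-J}$. Put $\Delta_j=E_j-\chi_jE_{j-1}$ and
$$F_0=E_0+\sum_{j=1}^J\Delta_j=\sum_{j<J}(1-\chi_{j+1})E_j+E_J.$$
Since $(1-\chi_{j+1})\chi_j=\chi_j-\chi_{j+1}$, we have $|F_0|\le\chi_0$.

**Bounding the error.** On $GX$ we have $F_0=E_J$. For $x\in X$, the value $E_J(Gx)$ is a convex combination of values $f(x')$ with $|Gx-Gx'|_\infty\le4\cdot2^{-J}$. Choosing $z\in Z_{2^{-J}}$ with $x\in X_z$, we get
$$\mathbb E|F_0(Gx)-f(x)|\le L\,\mathbb ED_z^s\le CL2^{-Js}\le Cr^s.\tag{7}$$

**Bounding the norm.** Let $j\ge1$ and $\tau=2^{-j}$. Summing over active indices,
$$\Delta_j=\sum_{v,v'}\big(f(x_{j,v})-f(x_{j-1,v'})\big)\theta_{j,v}\theta_{j-1,v'}.$$
Each $v$ occurs in boundedly many nonzero terms, and the supports of the terms have bounded overlap. In a nonzero term, $|Gx_{j,v}-Gx_{j-1,v'}|_\infty\le4\tau+8\tau$. So its coefficient is at most $LD_z^s$ in absolute value whenever $x_{j,v}\in X_z$. For $a\in\{0,\lceil m\rceil\}$, this gives
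$$\|\Delta_j\|_{H^a}^2\le C\tau^{d-2a}L^2\sum_{z\in Z_\tau}n_zD_z^{2s}.$$
The same bound holds for $a=m$ by Hölder's inequality on the Fourier side. The Cauchy–Schwarz inequality, Lemma 11 and (6) now yield
$$\mathbb E\|\Delta_j\|_{H^m}^2\le CL^2\gamma^{-\rho}\tau^{2s-2\nu-\rho}.$$
Similarly, $\mathbb E\|E_0\|_{H^m}^2\le C\sum_{z\in Z_1}\mathbb En_z\le C\gamma^{-\rho}$. Since $2s<2\nu+\rho$, the bounds for $\Delta_j$ grow geometrically in $j$. The triangle inequality in $L^2(\Omega;H^m)$ therefore gives
$$\mathbb E\|F_0\|_{H^m}^2\le C\big(\gamma^{-\rho}+\gamma^{2\nu}r^{2s-2\nu-\rho}\big).\tag{8}$$

### B.3 Removing the low frequencies

Fix a real even Schwartz function $p$ such that convolution with $p$ is a Fourier multiplier with values in $[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Let $\Lambda=\|p\|_{L^1}\ge1$.

**Lemma 12.** *For all $j\ge0$, $\ \mathbb E\big\||p|*\chi_j\big\|_{L^2}^2\le C\gamma^{-\rho}2^{-2j(d-\rho)}$.*

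*Proof.* For $z\in Z_1$, let $\chi_{j,z}$ be the sum of those $\theta_{j,v}$ for which $v$ is activated by a point of $X_z=X\cap B(z,1)$. Then $\chi_j\le\sum_z\chi_{j,z}$. With $\tau=2^{-j}$,
$$V_z:=\int\chi_{j,z}\le\tau^d\sum_{\tilde z\in Z_\tau\cap B(z,2)}n_{\tilde z},$$
where $n_{\tilde z}$ refers to scale $\tau$. The sum has at most $C\tau^{-\rho}$ terms, so $(\mathbb EV_z^4)^{1/4}\le C\tau^{d-\rho}$.

The support of $\chi_{j,z}$ is within distance $4$ of $GX_z$. Put $R_{z,z'}=\operatorname{dist}(GX_z,GX_{z'})$. Since $|p|*|p|$ decays faster than any power,
$$\big\||p|*\chi_j\big\|_{L^2}^2\le C\sum_{z,z'\in Z_1}V_zV_{z'}(1+R_{z,z'})^{-d}.$$
For $z\ne z'$, Lemma 11 at scale $1$ gives $\mathbb E(1+R_{z,z'})^{-2d}\le C\|z-z'\|^{-d/2}$. By Hölder's inequality with exponents $4,4,2$, the expectation of the last display is at most
$$C\tau^{2(d-\rho)}\sum_{z\in Z_1}\Big(1+\sum_{z'\ne z}\|z-z'\|^{-d/4}\Big).$$
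Since $d/4>\rho$, the claim follows from (6). ∎

Choose an integer $b$ with $2^b\ge4\Lambda^2$, and define recursively
$$F_l=\chi_{bl}\cdot(p*F_{l-1}),\qquad l\ge1.$$
By induction, $|F_l|\le\Lambda^l\chi_{bl}$ for all $l\ge0$. The function $p*F_{l-1}$ has frequencies in $\{|u|\le2\}$, so its $H^{\lceil m\rceil}$ norm is at most a constant times its $L^2$ norm. The derivatives of $\chi_{bl}$ up to order $\lceil m\rceil$ are bounded by $C2^{bl(m+1)}$. The Leibniz rule and Lemma 12 thus give, for $l\ge1$,
$$\mathbb E\|F_l\|_{H^m}^2\le C\gamma^{-\rho}\Lambda^{2l}\,2^{2bl(m+1)}\,2^{-2b(l-1)(d-\rho)}\le C\gamma^{-\rho}4^{-l}.\tag{9}$$
The last step uses $2(d-\rho)-2(m+1)=d-2\rho-2\nu-2\ge1$, and absorbs $2^{2b(d-\rho)}$ into $C$.

The map $g\mapsto g-p*g$ is a contraction on $H^m$. By (8) and (9), the series
$$F=\sum_{l\ge0}(F_l-p*F_l)$$
converges in $H^m$ almost surely and in mean square, and $F$ satisfies (8) with a larger constant. Its Fourier transform vanishes on the unit ball.

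On $GX$ we have $p*F_l=F_{l+1}$, so the series telescopes there. Since $m>d/2$, (9) implies $F_l\to0$ uniformly, almost surely. Hence $F=F_0$ on $GX$. By Theorem 5 and (7), $h(x)=\mathbb EF(Gx)$ has the required norm and error. Undoing the rescaling finishes the proof. ∎

## C Lower Bounds

### C.1 Sets of dimension $\rho$

For $r\in(0,1]$ let $a=\lfloor\rho\log_2(1/r)\rfloor$. Take orthonormal vectors $e_\sigma$ indexed by finite binary words, and define
$$Z(r)=\Big\{3\sum_{j=1}^a2^{-j/\rho}e_{\sigma_1\cdots\sigma_j}:\sigma\in\{0,1\}^a\Big\}.$$
This set has between $r^{-\rho}/2$ and $r^{-\rho}$ points. If two words first differ at position $j$, the distance of their points lies between $4\cdot2^{-j/\rho}$ and $C_\rho2^{-j/\rho}$. So $Z(r)$ is $4r$-separated, and counting prefixes shows that it satisfies Assumption 1 with a constant depending only on $\rho$.

Assumption 1 still holds if each point is replaced by a cluster of at most $q+1$ points within distance $r$ of it, with a constant depending on $\rho$ and $q$. To see this, consider a $t$-separated subset of a ball of radius $R\ge t$. If $t\ge4r$, its points lie in distinct clusters whose centers are $t/2$-separated. If $t<4r$, the ball meets at most $C_\rho(1+R/r)^\rho\le C'_\rho(R/t)^\rho$ clusters.

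*Proof of Proposition 3.* Let $r=N^{-1/(2s+\rho)}$. Take $P_X$ uniform on $Z(r)$ and standard Gaussian noise. Every function $Z(r)\to\{\pm r^s\}$ is an admissible target. Changing one sign changes the law of the data by a Kullback–Leibler divergence of $2Nr^{2s}/|Z(r)|\le4$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every method then gets a constant fraction of the signs wrong in expectation, for some target. This costs $cr^{2s}$. ∎

### C.2 Proof of Theorem 9 (Optimality)

Write $\varepsilon=\varepsilon_N$ and $r=r_N$, and let $\delta=b\delta_N$ with $\delta_N$ from (5). The constant $b\ge1$ is chosen at the end, and until then $c$ and $C$ do not depend on it. Since $\nu>1$, we have $\delta/r\to0$ and $r/\gamma_N\to0$. We take $N$ large throughout, and fix an odd integer $q>\nu$.

**Defining the distribution.** Take copies $Z^1,Z^2,Z^3$ of $Z(\delta),Z(r),Z(\gamma_N)$ in mutually orthogonal subspaces, and shift each by a new orthonormal vector. Let $m_1,m_2,m_3$ be their cardinalities. For $z\in Z^1\cup Z^2$, choose orthonormal vectors $u_z$ orthogonal to all three sets. The support $X$ has three parts, and $P_X$ is uniform on each.

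- $X^1$ consists of the points $x_z^\pm=z\pm\delta u_z$, $z\in Z^1$. It has mass $1/2$, and $f_P=0$ on it.
- $X^2$ consists of the points $x_{z,j}=z+(2j-q)\frac rq u_z$, for $z\in Z^2$ and $0\le j\le q$. It has mass $1/2-\varepsilon^2\ge1/4$, and $f_P(x_{z,j})=(-1)^j\varepsilon$.
- $X^3=Z^3$ has mass $\varepsilon^2$, and $f_P=1$ on it.

The noise is standard Gaussian. The three parts have mutual distance at least $1$, the set $X^2$ is $2r/q$-separated, and $\varepsilon=r^s$. So $f_P$ has Hölder constant at most $2q$. By Section C.1, the distribution belongs to $\mathcal P$ for $A\ge A_0(\rho,\nu)$.

By (5), $m_1\le N\varepsilon^2$ and $m_2,m_3=o(N\varepsilon^2)$. Hence $|X|\le3N\varepsilon^2$.

**A good event.** Let $N_x$ be the number of samples at $x\in X$, and let $\Sigma_x$ be the sum of their outputs. Let $\pi=1/(4m_1)$ be the mass of a point of $X^1$. With probability tending to one, the following hold.

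1. $N\pi/2\le N_x\le2N\pi$ for all $x\in X^1$.
2. At most $2N\varepsilon^2$ samples lie in $X^3$.
3. $\sum_{x:N_x>0}(\Sigma_x-N_xf_P(x))^2/N_x\le4N\varepsilon^2$.
4. $|\Sigma_{x_z^+}-\Sigma_{x_z^-}|\ge\sqrt{N\pi}$ for at least $m_1/4$ of the points $z\in Z^1$.

The first two follow from Chernoff's bound, since $N\pi\ge\varepsilon^{-2}/4$ and $N\varepsilon^2$ grow like powers of $N$. Given the inputs, the sum in the third is a $\chi^2$ variable with at most $3N\varepsilon^2$ degrees of freedom. Given inputs satisfying the first property, the differences in the fourth are independent centered Gaussians with variance at least $N\pi$. Each satisfies the inequality with probability more than $0.3$, and $m_1\to\infty$.

From now on we argue deterministically on this event, which does not depend on $\gamma$ or $\lambda$. Let $h=f_{\mathcal D,\gamma,\lambda}$. Grouping equal inputs shows that $h$ minimizes
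$$\sum_{x:N_x>0}N_x\big(\Sigma_x/N_x-h(x)\big)^2+N\lambda\|h\|_\gamma^2.$$
Comparing with the zero function and using the second and third properties gives
$$\lambda\|h\|_\gamma^2\le\frac1N\sum_{x:N_x>0}\frac{\Sigma_x^2}{N_x}\le\frac2N\sum_{n=1}^Nf_P(x_n)^2+8\varepsilon^2\le14\varepsilon^2.\tag{10}$$
Set $\beta=1-\phi(2\delta/\gamma)$. We distinguish three cases.

**Weak regularization: $\lambda\le\beta\pi$.** The optimality condition for $h$ reads
$$N\lambda h=\sum_x(\Sigma_x-N_xh(x))\,k_\gamma(\cdot,x).$$
Every other point of $X$ is equidistant from $x_z^+$ and $x_z^-$. Evaluating at these two points, which we abbreviate by the subscripts $\pm$, and subtracting gives
$$N\lambda(h_+-h_-)=\beta(\Sigma_+-\Sigma_--N_+h_++N_-h_-).$$
By the first property, $|\Sigma_+-\Sigma_-|\le6N\pi\max|h_\pm|$. By the fourth, $\max|h_\pm|\ge1/(6\sqrt{N\pi})$ for at least $m_1/4$ pairs. This lower bound is below $1$, so it survives clipping. Therefore
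$$\mathcal E_P(\bar h)\ge\frac{m_1}4\cdot\frac{\pi}{36N\pi}\ge\frac{b^{-\rho}\varepsilon^2}{288}.$$

In the remaining two cases $\lambda>\beta\pi$. By (3), (5) and $\delta\le\gamma_N$, this implies
$$\lambda\ge c\,\delta^\rho\min\{1,\delta^2/\gamma^2\}\ge c\,b^{\rho+2}\lambda_N\min\{1,\gamma_N^2/\gamma^2\}.\tag{11}$$

**Strong regularization and $\gamma\ge\gamma_N$.** Since $\nu>1$, (11) gives
$$\lambda\ge cb^{\rho+2}\lambda_N(\gamma_N/\gamma)^{2\nu}=cb^{\rho+2}r^\rho(r/\gamma)^{2\nu}.$$
For $z\in Z^2$, consider the functional
$$L_zg=2^{-q}\sum_{j=0}^q(-1)^j\binom qjg(x_{z,j}).$$
If $x\in X$ is outside the cluster of $z$, the terms $j$ and $q-j$ in $L_zk_\gamma(\cdot,x)$ cancel, because $q$ is odd. So the representers of the $L_z$ in $H_\gamma$ are mutually orthogonal.

To bound their norms, let $V=\langle U,Gu_z\rangle$. It is distributed as $|U|$ times an independent standard Gaussian. Since $\mathbb P[|U|>t]=\mathbb P[T<1/(2t^2)]\le Ct^{-2\nu}$, we also have $\mathbb P[|V|>t]\le Ct^{-2\nu}$. The feature map of Theorem 5 gives
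$$\|L_z\|^2=\mathbb E\sin^{2q}\Big(\frac{rV}{q\gamma}\Big)\le\int_0^1\mathbb P\Big[\frac{r|V|}\gamma>y^{1/(2q)}\Big]dy\le C\Big(\frac r\gamma\Big)^{2\nu}\int_0^1y^{-\nu/q}\,dy\le C\Big(\frac r\gamma\Big)^{2\nu}.$$
Bessel's inequality and (10) now yield
$$\sum_{z\in Z^2}(L_zh)^2\le Cb^{-\rho-2}r^{-\rho}\varepsilon^2\le\frac{m_2\varepsilon^2}8,$$
provided that $b$ is large enough. So $|L_zh|\le\varepsilon/2$ for at least half of the $z$.

On the other hand, $L_zf_P=\varepsilon$, and the absolute values of the coefficients of $L_z$ sum to one. Each of these clusters therefore contains a point with $|h-f_P|\ge\varepsilon/2$. This remains true after clipping, since $\varepsilon\le1/2$. We conclude that $\mathcal E_P(\bar h)\ge\varepsilon^2/(32(q+1))$.

**Strong regularization and $\gamma<\gamma_N$.** This case only arises in regime (T), where $\lambda_N=\varepsilon^2\gamma_N^\rho$. By (10) and (11),
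$$\|h\|_\gamma^2\le Cb^{-\rho-2}\gamma_N^{-\rho}.$$
The set $Z^3$ is $\gamma_N$-separated, and $\phi$ is decreasing and decays faster than any power. Summing over dyadic shells as in (6), the Gram matrix of $k_\gamma$ on $Z^3$ has row sums at most $C$, and hence operator norm at most $C$. Thus
$$\sum_{z\in Z^3}h(z)^2\le C\|h\|_\gamma^2\le\frac{m_3}8$$
if $b$ is large enough. So $h\le1/2$ on at least half of $X^3$, where $f_P=1$. This gives $\mathcal E_P(\bar h)\ge\varepsilon^2/8$.

Finally, fix $b$ large enough for the last two cases. In all three cases we have $\mathcal E_P(\bar h)\ge c\varepsilon_N^2$, which proves the theorem. ∎
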